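\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\MMD}{\operatorname{MMD}}
\newcommand{\ESS}{\operatorname{ESS}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\tail}{\mathcal{T}_k}
\newcommand{\tav}{t_{\mathrm{av}}}
\newcommand{\tsep}{t_{\mathrm{sep}}}

\begin{document}

\title{The largest kernel effective sample size attainable at a given mixing time}
\author{Claude}
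\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Negative dependence can make the kernel effective sample size of a Markov chain exceed the number of draws. We determine by how much. On a closed connected manifold, for a monotone spectral kernel and a target density bounded above and below, the smallest kernel autocorrelation time at mixing time $T$ is, up to constants, the fraction of feature variance outside the first $\Theta(T)$ principal directions. For the Legendre kernel on the two-sphere, one draw can therefore be worth $\exp\{\Theta(\sqrt T)\}$ independent draws and no more, whereas reversible chains gain at most a constant factor. For every bounded kernel and every target, we show that optimizing over chains with separation time $T$ is equivalent, up to absolute constants, to optimizing over unbiased equal-weight cubature rules with at least $\Theta(T)$ nodes. The limit on manifolds extends to strongly mixing stationary processes through a universal lower bound on the long-run variance of nonnegative observables.
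\end{abstract}

\section{Introduction}

Effective sample size (ESS) compares Markov chain Monte Carlo (MCMC) output with independent sampling. For manifold-valued output, \citet{you} makes the comparison through the squared maximum mean discrepancy (MMD) of a kernel $k$. The resulting kernel ESS of $n$ draws is asymptotic to $n/\tau_k$, where $\tau_k$ is a kernel autocorrelation time. That paper observes that the ESS may exceed $n$, and its theory allows for $\tau_k=0$. It does not ask which values can occur.

For a single scalar summary there is nothing to ask, since $U_t-U_{t-1}$, with independent and identically distributed $U_t$, is one-dependent and has zero long-run variance. A large kernel ESS is more demanding. It is a weighted harmonic mean of scalar ESS values over the principal directions of the feature covariance \citep{you}, so errors must cancel in many directions at once. This paper asks how much cancellation is available to a sampler that forgets its past within $T$ steps.

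The answer is that each step of memory pays for a bounded number of principal directions. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the principal variances. In the manifold setting of Section~\ref{sec:manifolds}, we prove
\begin{equation}\label{eq:intro}
c\,\frac{\sum_{j>CT}\lambda_j}{\sum_j\lambda_j}
\;\le\;\inf_{\text{mixing time}\,\le\,T}\tau_k\;\le\;
C\,\frac{\sum_{j>cT}\lambda_j}{\sum_j\lambda_j}.
\end{equation}
The constants do not depend on $T$ or on the kernel, and one sampler attains the upper bound for all these kernels simultaneously.

Two general results lie behind \eqref{eq:intro}. The first is an equivalence between Markov chains and cubature rules, valid for any bounded kernel and any target. Short stretches of a chain can be joined into a closed loop, and the error of the loop as a cubature rule is controlled by the long-run variance alone. Conversely, cubature rules can be concatenated into a rapidly mixing chain. The second is the inequality
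\[
\sigma^2(f)\ge c_0\,\Pi(f^2)-C_0\Big\{1+\sum_{m\ge1}\alpha(m)\Big\}\Pi(f)^2,\qquad f\ge0,
\]
for the long-run variance of any stationary process with marginal $\Pi$ and strong mixing coefficients $\alpha(m)$. Its constants are absolute.

Earlier work relating MMD to mixing goes in the opposite direction. \citet{cherief} and \citet{kachaiev} bound the MMD of dependent samples from above, which limits the loss caused by dependence. The two-sided bounds of \citet{chatterjee} concern the least favorable observable, and so do not limit $\tau_k$ from below. The closest optimization results are for finite state spaces, with no constraint on mixing: \citet{frigessi} minimize worst-case asymptotic variance over reversible chains, and \citet{chen} minimize average-case asymptotic variance over all chains. \citet{neal04} shows that reversible chains can be improved by nonreversible modifications. We know of no earlier bound on the possible gain in terms of the mixing time. On the cubature side, \eqref{eq:intro} is a dynamic counterpart of the optimal-size designs of \citet{brv} and \citet{gg}, and of the Cassels--Montgomery inequality of \citet{bgg}.

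Section~\ref{sec:definition} introduces the mixing times and cubature benchmarks. Section~\ref{sec:population} states the results for general state spaces, and Section~\ref{sec:manifolds} gives the precise form of \eqref{eq:intro} with examples. Section~\ref{sec:discussion} discusses limitations. The appendices contain the proofs.

\section{Kernel ESS under a mixing constraint}\label{sec:definition}

Let $M$ be a standard Borel space and $\{X_t\}_{t\in\mathbb Z}$ a strictly stationary process on $M$ with marginal $\Pi$. We write $\Pi(f)=\int f\,d\Pi$. The following assumption is in force throughout.

\begin{assumption}[Kernel regularity]\label{ass:kernel}
The kernel $k$ is bounded and positive definite, and $x\mapsto k(x,\cdot)$ is Bochner measurable into its reproducing-kernel Hilbert space $\Hk$.
\end{assumption}

Put $\phi(x)=k(x,\cdot)-\int k(u,\cdot)\,\Pi(du)$ and $\gamma_\ell=\E\inner{\phi(X_0)}{\phi(X_\ell)}$. Define
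\begin{equation}\label{eq:sigma}
\sigma_k^2=\liminf_{s\uparrow1}\Big(\gamma_0+2\sum_{\ell\ge1}s^\ell\gamma_\ell\Big),
\qquad \tau_k=\sigma_k^2/\gamma_0\quad(\gamma_0>0).
\end{equation}
If $\sum|\gamma_\ell|<\infty$, these are the quantities of \citet{you}, and $\ESS_k^{(n)}/n\to1/\tau_k$. The Abel limit spares us a summability assumption in the lower bounds. All the samplers we construct have summable $\gamma_\ell$. For a bounded real or Hilbert-valued $f$, define $\sigma^2(f)$ in the same way, with $f-\Pi(f)$ in place of $\phi$.

A \emph{Markov sampler} is a stationary Markov chain $\{Z_t\}$ on a standard Borel space, with transition kernel $P$ and marginal $\pi$, together with a measurable map $\psi$ such that $X_t=\psi(Z_t)$ has law $\Pi$. Thus auxiliary variables are allowed. When $Z_t=X_t$, we speak of a \emph{chain on $M$}.

\begin{definition}[Mixing times]
For a Markov sampler, let $\beta(m)$ be the total variation distance between the law of $(Z_0,Z_m)$ and $\pi\otimes\pi$. The average mixing time and the separation time are
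\[
\tav=\min\{m\ge1:\beta(m)\le\tfrac14\},\qquad
\tsep=\min\{m\ge1:P^m(z,\cdot)\ge\tfrac34\pi\text{ for all }z\}.
\]
For any stationary process, let $\alpha(m)$ be the supremum of $|\Cov(\mathbf 1_A,\mathbf 1_{A'})|$ over $A\in\sigma(X_t:t\le0)$ and $A'\in\sigma(X_t:t\ge m)$, and put $t_\alpha=1+\sum_{m\ge1}\alpha(m)$.
\end{definition}

The usual total variation mixing time lies between $\tav$ and $\tsep$. Also $t_\alpha\le\max(\tsep,2)$, because $\alpha\le\min(1/4,\beta/2)$ and $\beta(m)\le4^{-\lfloor m/\tsep\rfloor}$. The absolute-regularity assumption used for estimation in \citet{you} implies $t_\alpha<\infty$.

\begin{definition}[Cubature benchmarks]
For $x\in M^n$, write $\MMD_k(x)=\|n^{-1}\sum_i\phi(x_i)\|$. An \emph{unbiased $n$-point rule} is a probability law on $M^n$ all of whose one-point marginals equal $\Pi$. Define
\[
e_n^2=\inf_{x\in M^n}\MMD_k^2(x),\qquad
\bar e_n^2=\inf_{Q\text{ unbiased}}\E_Q\MMD_k^2(x).
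\]
\end{definition}

Clearly $e_n^2\le\bar e_n^2\le\gamma_0/n$. If a compact group acts transitively on $M$ and preserves $k$ and $\Pi$, then a Haar-random translation shows that $e_n=\bar e_n$.

\section{Population theory}\label{sec:population}

The results of this section use no geometry. The first two theorems pass from chains to cubature rules and back. The third dispenses with the Markov property.

\subsection{From chains to cubature rules}

A stretch of $T$ consecutive draws can be a poor cubature rule even when $\sigma_k^2=0$, because of boundary terms at its two ends. These terms cancel on a closed loop, just as a coboundary sums to zero along a periodic orbit \citep{livsic}. Circular runs of a chain were used by \citet{neal17} for a different purpose, the removal of initialization bias.

\begin{theorem}[Loop closing]\label{thm:closing}
Every Markov sampler satisfies
\begin{align}
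\sigma_k^2&\ge\tfrac14\,n e_n^2&&\text{for all }n\ge2\tav,\label{eq:close-av}\\
\sigma_k^2&\ge\tfrac13\,n\bar e_n^2&&\text{for all }n\ge3\tsep.\label{eq:close-sep}
\end{align}
If $P$ is reversible, then $\sigma_k^2\ge\bar e_2^2$ regardless of the mixing time.
\end{theorem}

The last assertion is an elementary consequence of the spectral theorem and is included for comparison. The first two turn every lower bound for equal-weight cubature into an upper bound for the kernel ESS.

\begin{corollary}[Nondegeneracy]\label{cor:positive}
Consider a Markov sampler with $\tav<\infty$.
\begin{enumerate}
\item[(i)] If $k$ is characteristic and $\Pi$ is not a point mass, then $\sigma_k^2>0$.
\item[(ii)] If $\Pi(A)=p\in(0,1/2]$, then $\sigma^2(\mathbf 1_A)\ge p/\{64(1+2p\,\tav)\}$.
\end{enumerate}
\end{corollary}

By (i), the hypothesis $\sigma_k^2>0$ in the consistency theorem of \citet{you} is automatic for a Markov chain and a characteristic kernel.

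\subsection{From cubature rules to chains}

For the converse we run through independent cubature rules one after another. Their sizes are randomized so that the chain also forgets its position within a rule.

\begin{theorem}[Equivalence with unbiased cubature]\label{thm:converse}
Let $N\ge1$, and let $Q_n$ be an unbiased $n$-point rule for each $N\le n<3N$. There is a Markov sampler with $\tsep\le21N$ such that, for every kernel $k$,
\begin{equation}\label{eq:renewal}
\sigma_k^2=\frac{\sum_{n=N}^{3N-1}n^2\,\E_{Q_n}\MMD_k^2(x)}{\sum_{n=N}^{3N-1}n}.
\end{equation}
If $\Pi$ has no atoms, then for each $k$ this value can be approached arbitrarily closely by chains on $M$ with $\tsep\le21N$. Consequently, for every integer $T\ge21$,
\begin{equation}\label{eq:equivalence}
\frac13\sup_{n\ge3T}n\bar e_n^2\;\le\;\inf_{\tsep\le T}\sigma_k^2\;\le\;\sup_{n\ge\lfloor T/21\rfloor}n\bar e_n^2 .
\end{equation}
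The infimum is over Markov samplers. For atomless $\Pi$ the same bounds hold for the infimum over chains on $M$.
\end{theorem}

\subsection{A lower bound without the Markov property}

Covariance inequalities bound the long-run variance from above in terms of $t_\alpha$; see \citet{rio}. For nonnegative observables there is also a bound from below.

\begin{theorem}[Long-run variance of nonnegative observables]\label{thm:reverse}
There are absolute constants $c_0,C_0>0$ such that, for every stationary process with $t_\alpha<\infty$ and every bounded measurable $f\ge0$,
\[
\sigma^2(f)\ge c_0\,\Pi(f^2)-C_0\,t_\alpha\,\Pi(f)^2 .
\]
\end{theorem}

In particular, an event of probability much smaller than $1/t_\alpha$ cannot be estimated more than a constant factor better than by independent sampling. To space its visits to the event evenly, the process would have to remember the previous visit.

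\section{The optimal kernel ESS on manifolds}\label{sec:manifolds}

We now evaluate the optimum for intrinsic kernels built from the Laplace--Beltrami operator.

\begin{assumption}[Geometry and target]\label{ass:manifold}
The space $M$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$. The density of $\Pi$ with respect to the normalized volume $\vol$ takes values in $[1/B,B]$.
\end{assumption}

Let $\varphi_0=1,\varphi_1,\ldots$ be a real orthonormal basis of $L^2(\vol)$ with $-\Delta\varphi_j=\omega_j^2\varphi_j$ and $0=\omega_0<\omega_1\le\cdots$. A \emph{monotone spectral kernel} is
\[
k(x,y)=\sum_{j\ge0}\kappa_j\varphi_j(x)\varphi_j(y),\qquad
\kappa_j\ge0,\quad \kappa_1\ge\kappa_2\ge\cdots,\quad 0<\sum_{j\ge1}\kappa_j<\infty .
\]
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\E\{\phi(X_0)\otimes\phi(X_0)\}$, and put
\[
\tail(x)=\sum_{j>x}\lambda_j\Big/\sum_{j\ge1}\lambda_j .
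\]

\begin{theorem}[Optimal kernel autocorrelation time]\label{thm:main}
Under Assumption~\ref{ass:manifold} there are $c,C>0$, depending only on $M$ and $B$, such that the following hold for every integer $T\ge1$ and every monotone spectral kernel.
\begin{enumerate}
\item[(i)] Every stationary process with marginal $\Pi$ and $t_\alpha\le T$, and every Markov sampler with $\tav\le T$, satisfies $\tau_k\ge c\,\tail(CT)$.
\item[(ii)] There is a Markov sampler, not depending on $k$, with $\max(\tsep,t_\alpha)\le T$, with $\sigma^2(\varphi_j)=0$ for all $j\le cT$, and with $\tau_k\le C\,\tail(cT)$. If $\tail(cT)>0$, the same bounds on the mixing times and on $\tau_k$ hold for a chain on $M$, which may depend on $k$.
\item[(iii)] Every reversible Markov sampler satisfies $\tau_k\ge c\,\tail(C)$.
\end{enumerate}
\end{theorem}

Hence \eqref{eq:intro} holds for each of the mixing times in Section~\ref{sec:definition}. Part (iii) says that a reversible chain obeys the same limit as a chain of bounded mixing time.

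\begin{example}[The two-sphere]
The experiments of \citet{you} use $k_\rho(x,y)=(1-2\rho x^\top y+\rho^2)^{-1/2}$ on $\mathbb S^2$, with von Mises--Fisher targets and their mixtures. These targets satisfy Assumption~\ref{ass:manifold}. Here $\kappa_j=\rho^m/(2m+1)$ for $m^2\le j<(m+1)^2$. Since $\lambda_j\asymp\kappa_j$ by \eqref{eq:compare} below, $\tail(x)\asymp\rho^{\sqrt x}$ for fixed $\rho\in(0,1)$. Therefore
\[
\log\sup_{\tav\le T}\tau_{k_\rho}^{-1}\asymp\sqrt T\,\log(1/\rho)\qquad(T\to\infty).
\]
\end{example}

\begin{example}[Sobolev kernels]
For $\kappa_j=(1+\omega_j^2)^{-s}$ with $s>d/2$, Weyl's law gives $\tail(x)\asymp x^{1-2s/d}$ for $x\ge1$. The largest asymptotic ESS per draw has exact order $T^{2s/d-1}$.
\end{example}

\begin{example}[Disconnected spaces]
Suppose that $M$ has a component $A$ with $0<\Pi(A)\le1/2$ and $\mathbf 1_A\in\Hk$. Then $\sigma_k^2\ge\sigma^2(\mathbf 1_A)/\|\mathbf 1_A\|_{\Hk}^2$. By Corollary~\ref{cor:positive}, the ESS per draw is $O(T)$ however smooth the kernel is. Thus connectedness cannot be dropped from Theorem~\ref{thm:main}(ii).
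\end{example}

\section{Discussion}\label{sec:discussion}

The mixing time is usually regarded as a cost, since it guarantees an ESS only of order $n/T$. Theorem~\ref{thm:main} shows that it is also the resource that any gain over independent sampling requires. When all $\kappa_j$ are positive, minimizing $\tau_k$ and minimizing the mixing time are conflicting goals: $\tau_k$ can tend to zero, but only along nonreversible samplers whose mixing times diverge.

The optimal samplers are existence results. Their construction uses full knowledge of $\Pi$, and we do not propose it as an algorithm. The gain is also asymptotic in the run length. For the sampler of Theorem~\ref{thm:converse}, the proof bounds the risk after $n$ draws by $\sigma_k^2/n+O(N^2/n^2)$, and the second term matters until $n$ is of order $N^2/\sigma_k^2$. We have not determined the best constants in \eqref{eq:intro}, or how much of the gain is available to samplers that only evaluate an unnormalized density.

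\appendix

\section{Proofs of the population results}

We use the standard resolvent form of martingale approximation; see \citet{kv}. Let $\xi_t$ be a bounded, centered, stationary Hilbert-valued sequence adapted to the natural filtration $\mathcal F_t$ of a stationary process. For $0<s<1$, put
\[
h_t=\sum_{m\ge1}s^{m-1}\E(\xi_{t+m}\mid\mathcal F_t),\qquad
D_t=\xi_t+sh_t-h_{t-1},\qquad \epsilon_t=(1-s)h_t.
\]
Since $\E(\xi_t+sh_t\mid\mathcal F_{t-1})=h_{t-1}$, the $D_t$ are martingale differences. The Abel sum in \eqref{eq:sigma} is
\[
v_s:=\E\|\xi_0\|^2+2s\E\inner{\xi_0}{h_0}
=\E\|\xi_0+sh_0\|^2-s^2\E\|h_0\|^2
=\E\|D_0\|^2+(1-s^2)\E\|h_0\|^2 .
\]
Therefore
\begin{equation}\label{eq:mart}
\begin{gathered}
\xi_t=D_t+h_{t-1}-h_t+\epsilon_t,\\
\E\|D_t\|^2\le v_s,\qquad (1-s)\E\|h_t\|^2\le v_s,\qquad \E\|\epsilon_t\|^2\le(1-s)v_s .
\end{gathered}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:closing}]
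Take $\xi_t=\phi(X_t)$ and $\mathcal F_t=\sigma(Z_u:u\le t)$. By the Markov property, $h_t$ is a fixed function of $Z_t$.

Consider any coupling of $\ell$ stationary paths $(Z^{(i)}_t)_{0\le t\le n_i}$ with $\sum_in_i=n$. Let $x\in M^n$ list the points $X^{(i)}_t$, $1\le t\le n_i$. Let $\mathcal E$ be the event that, cyclically, each path ends where the next begins. On $\mathcal E$ the terms $h_{t-1}-h_t$ in \eqref{eq:mart} sum to zero. Minkowski's inequality and the orthogonality of martingale differences within each path give
\[
\big(\E[n^2\MMD_k^2(x)\mathbf 1_{\mathcal E}]\big)^{1/2}
\le\sum_i\big(\sqrt{n_i}+n_i\sqrt{1-s}\big)\sqrt{v_s}.
\]
Taking the lower limit as $s\uparrow1$ and using $(\sum_i\sqrt{n_i})^2\le\ell n$, we obtain
\begin{equation}\label{eq:loop}
\E[n\MMD_k^2(x)\mathbf 1_{\mathcal E}]\le\ell\,\sigma_k^2 .
\end{equation}
It remains to couple the endpoints, since the interiors can then be drawn from their conditional laws. Let $\mu_i$ be the law of $(Z_0,Z_{n_i})$.

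For \eqref{eq:close-av}, take $\ell=2$ and $n_1,n_2\ge\tav$. As $\beta$ is nonincreasing, both $\mu_1$ and the transpose of $\mu_2$ are within $1/4$ of $\pi\otimes\pi$. A maximal coupling of these two laws gives $\Prob(\mathcal E)\ge1/2$. Now use \eqref{eq:loop} and $\MMD_k(x)\ge e_n$.

For \eqref{eq:close-sep}, take $\ell=3$ and $n_i\ge\tsep$, so that $\mu_i\ge\frac34\pi\otimes\pi$. Then
\[
\mu_1(dz_1,dz_2)\pi(dz_3)+\mu_2(dz_2,dz_3)\pi(dz_1)+\mu_3(dz_3,dz_1)\pi(dz_2)-2\pi^{\otimes3}(dz)
\]
is a probability measure. Its three cyclic pair marginals are $\mu_1,\mu_2,\mu_3$. With this law for the endpoints, $\Prob(\mathcal E)=1$. Every coordinate of $x$ has law $\Pi$, so \eqref{eq:loop} gives $n\bar e_n^2\le3\sigma_k^2$.

If $P$ is reversible, then $\gamma_\ell=\int_{-1}^1u^\ell\,\eta(du)$ for a finite positive measure $\eta$. Hence
\[
v_s=\int\frac{1+su}{1-su}\,\eta(du)\ge\frac{\gamma_0+s\gamma_1}{2}.
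\]
The right side tends to $\E\MMD_k^2((X_0,X_1))\ge\bar e_2^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:positive}]
Suppose that $\sigma_k^2=0$. By \eqref{eq:loop}, for each $n\ge2\tav$ some $x\in M^n$ has $\MMD_k(x)=0$. If $k$ is characteristic, the empirical law of $x$ is $\Pi$. Thus every value of $\Pi$ is a multiple of both $1/n$ and $1/(n+1)$, hence is $0$ or $1$. So $\Pi$ is a point mass.

For (ii), use the kernel $\mathbf 1_A(x)\mathbf 1_A(y)$, for which $ne_n\ge\operatorname{dist}(np,\mathbb Z)$. Steps of size $p\le1/2$ cannot jump over the arc $[1/4,3/4]$ modulo one. Hence $\operatorname{dist}(np,\mathbb Z)\ge1/4$ for some $n$ with $0\le n-2\tav\le\lceil1/(2p)\rceil\le1/p$. Then \eqref{eq:close-av} gives $\sigma^2(\mathbf 1_A)\ge1/(64n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
\emph{The sampler.} A state is a triple $(n,x,i)$ with $N\le n<3N$, $x\in M^n$ and $1\le i\le n$. Its output is $x_i$. If $i<n$, the chain increases $i$ by one. If $i=n$, it starts a new block $(n',x',1)$, with $n'$ uniform on $\{N,\ldots,3N-1\}$ and $x'\sim Q_{n'}$. The law $\pi(n,dx,i)=Q_n(dx)/S$ is invariant, where $S=\sum_{n=N}^{3N-1}n\ge3N^2$. Under it the output has law $\Pi$.

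Given the block boundaries, the blocks are independent and their sums of $\phi$ have mean zero. Blocks of each length start at rate $1/S$. A time window contains at most two incomplete blocks, which contribute $O(N^2)$ to $\E\|\sum_t\phi(X_t)\|^2$. Together with the mixing bound below, which makes $\gamma_\ell$ summable, this proves \eqref{eq:renewal}.

\emph{Mixing.} Let $u_t$ be the probability that a block starts at time $t$, given that one starts at time $0$. Then $u_0=1$ and $u_t=(2N)^{-1}\sum_{n=N}^{3N-1}u_{t-n}$ for $t\ge1$, with $u_t=0$ for $t<0$. Thus $u_t\ge1/(2N)$ for $N\le t<3N$. For $3N\le t<4N$ the sum includes $u_N,\ldots,u_{2N}$, so $u_t\ge1/(4N)$. By induction, $u_t\ge1/(4N)$ for all $t\ge N$.

From any state a new block starts before time $3N$. Hence a block starts at any given time $t\ge4N$ with probability at least $1/(4N)$. Taking $t=7N-i+1$ yields
\[
P^{7N}\{z,(n,dx,i)\}\ge\frac{Q_n(dx)}{8N^2}\ge\frac38\,\pi(n,dx,i).
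\]
Therefore $P^{21N}(z,\cdot)\ge\{1-(5/8)^3\}\pi\ge\frac34\pi$.

\emph{A chain on $M$.} Let $\Pi$ be atomless and $\varepsilon>0$. Choose a finite partition of $M$ into cells of positive measure such that the cellwise average $\bar\phi$ satisfies $\Pi(\|\phi-\bar\phi\|^2)\le\varepsilon^2$. Replace every point of every block by the label of its cell, and discard null states. This gives a finite chain $(\bar P,\bar\pi)$ with $\tsep\le21N$.

The states whose output is a given cell have total $\bar\pi$-mass equal to the $\Pi$-mass of that cell. So the cell can be split into pieces $A_z$, one for each such state $z$, with $\Pi(A_z)=\bar\pi(z)$. Define
\[
\widetilde P(x,\cdot)=\sum_{z'}\bar P(z,z')\,\Pi(\cdot\mid A_{z'}),\qquad x\in A_z.
\]
The same formula relates $\widetilde P^m$ to $\bar P^m$. Hence $\widetilde P$ preserves $\Pi$ and has $\tsep\le21N$. The process $\bar\phi(X_t)$ has the same law under $P$ and $\widetilde P$.

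If $\tsep\le T$, then $P^m$ has norm at most $4^{-\lfloor m/T\rfloor}$ on centered square-integrable functions. So $\sigma(\cdot)$ is a seminorm satisfying $\sigma^2(f)\le3T\,\Pi(\|f\|^2)$. The two values of $\sigma_k$ therefore differ by at most $2\varepsilon\sqrt{63N}$.

Finally, \eqref{eq:renewal} is a weighted average of the numbers $n\E_{Q_n}\MMD_k^2$. Nearly optimal rules with $N=\lfloor T/21\rfloor$ give the upper bound in \eqref{eq:equivalence}. The lower bound is \eqref{eq:close-sep}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
Write $f_t=f(X_t)$, $p=\Pi(f)$ and $\sigma^2=\sigma^2(f)$, and assume $p>0$. We feed $f_t$ into a queue and bound the mean workload by a stationarity argument, in the spirit of \citet{kingman}.

Suppose that $0\le Y\le a$, and that $Y$ and an event $A$ depend on the process on opposite sides of a time gap of length $m$. Integrating over the level sets of $Y$ gives
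\begin{equation}\label{eq:cov}
|\Cov(\mathbf 1_A,Y)|\le a\,\alpha(m).
\end{equation}
Apply \eqref{eq:mart} with $\xi_t=f_t-p$ and $\mathcal F_t=\sigma(X_u:u\le t)$. By \eqref{eq:cov}, $\E|\E(\xi_m\mid\mathcal F_0)|\le2\|f\|_\infty\alpha(m)$. Hence, as $s\uparrow1$,
\[
v_s\to\sigma^2,\qquad
\E|h_0|\to H:=\E\Big|\sum_{m\ge1}\E(\xi_m\mid\mathcal F_0)\Big|
=2\sup_{A\in\mathcal F_0}\sum_{m\ge1}\Cov(\mathbf 1_A,f_m)<\infty .
\]

\emph{Step 1: a queue.} Fix $a>0$ and $0<\theta<1$. Let $W_t$ be the bounded stationary solution of
\[
W_t=(\theta W_{t-1}+f_t-a)_+,
\]
obtained by iterating from zero in the remote past. It is $\mathcal F_t$-measurable and nondecreasing in $\theta$. The output $o_t=f_t+W_{t-1}-W_t$ is nonnegative, and $o_t\ge a$ when $W_t>0$. Put $U_t=(-h_t,-h_t-W_t)\in\mathbb R^2$ and $\zeta_t=p+D_t+\epsilon_t$. By \eqref{eq:mart},
\[
U_t=U_t'+(f_t,o_t),\qquad\text{where }U_t'=U_{t-1}-\zeta_t(1,1).
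\]

\emph{Step 2: a monotone Lyapunov function.} For $y\in\mathbb R^2$, let $V(y)=(y_1+y_2)|y|$. Its gradient is Lipschitz, being homogeneous of degree one and smooth away from zero. Moreover $\partial_1V=(2y_1^2+y_1y_2+y_2^2)/|y|$, and symmetrically for $\partial_2V$. So both partial derivatives lie in $[|y|/2,3|y|]$.

For vectors $y,z$ we have $\int_0^1|y-uz|\,du\ge\frac14\max(|y|,|z|)$. To see this, integrate $y-uz$ against $4-6u$ and against $\operatorname{sign}(1/2-u)$. Since $|U_t|\ge W_t/2$, it follows that
\[
V(U_t)-V(U_t')\ge\tfrac18(f_t+o_t)\max(|U_t|,f_t)\ge\tfrac1{32}(f_t^2+aW_t).
\]
On the other hand, Taylor's formula and $\E(D_t\mid\mathcal F_{t-1})=0$ give
\[
\E V(U_{t-1})-\E V(U_t')\le6\E\{(p+|\epsilon_t|)|U_{t-1}|\}+C\E\zeta_t^2,
\]
with $C$ absolute. Here $|U_{t-1}|\le2|h_{t-1}|+W_{t-1}$. By \eqref{eq:mart}, $\E|\epsilon_th_{t-1}|\le v_s$ and $\E\zeta_t^2\le3p^2+6v_s$. Also $\E(|\epsilon_t|W_{t-1})\to0$ as $s\uparrow1$, because $W$ is bounded.

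The process $U_t$ is bounded and stationary, so $\E V(U_t)=\E V(U_{t-1})$. Letting $s\uparrow1$, we obtain an absolute constant $K$ such that
\[
\Pi(f^2)+a\E W_0\le K(\sigma^2+p^2+pH+p\E W_0).
\]
Choose $a=8Kp$. Then
\begin{equation}\label{eq:queue}
\Pi(f^2)+4Kp\,\E W_0\le K(\sigma^2+p^2+pH).
\end{equation}
Now let $\theta\uparrow1$. By monotone convergence, \eqref{eq:queue} holds for an integrable adapted solution of the recursion with $\theta=1$. For this solution $0\le o_t\le a$.

\emph{Step 3: time reversal.} The reversed process has the same $p$, $\sigma^2$ and $\alpha$. Let $H^*$ and $W^*$ be its counterparts of $H$ and $W$. For $A\in\sigma(X_u:u\ge0)$, \eqref{eq:cov} gives
\[
\sum_{m=1}^n\Cov(\mathbf 1_A,f_{-m})
=\sum_{m=1}^n\Cov(\mathbf 1_A,o_{-m})+\Cov(\mathbf 1_A,W_{-1}-W_{-n-1})
\le at_\alpha+2\E W_0.
\]
Thus $H^*\le2at_\alpha+4\E W_0$, and likewise $H\le2at_\alpha+4\E W_0^*$. Add \eqref{eq:queue} to its reversed version and insert these two bounds. The workloads cancel, leaving
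\[
\Pi(f^2)\le K\sigma^2+(K+16K^2t_\alpha)p^2 .
\]
Since $t_\alpha\ge1$, the theorem follows.
\end{proof}

\section{Proof of the manifold theorem}

From now on, constants depend only on $M$ and $B$ and may change from line to line. We use Weyl's law, $\omega_j^d\asymp j$ for $j\ge1$, and the following localization estimate. Fix a smooth even $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $K_L(x,y)=\sum_j\chi(\omega_j/L)\varphi_j(x)\varphi_j(y)$. Then, for $L\ge1$, $a\in\{0,1,2\}$ and every $S>0$,
\begin{equation}\label{eq:local}
|\nabla_x^aK_L(x,y)|\le C_SL^{d+a}\{1+Ld_g(x,y)\}^{-S},
\end{equation}
where $d_g$ is geodesic distance. See \citet{fm} and \citet[Theorems 8 and 10]{gg}. The nonorientable case follows by summing over the two lifts to the orientable double cover.

We also use summation by parts: if $\sum_{j=1}^Ja_j\le\sum_{j=1}^Jb_j$ for all $J$, with $a_j,b_j\ge0$, then $\sum_{j\ge1}\kappa_ja_j\le\sum_{j\ge1}\kappa_jb_j$. For instance, \eqref{eq:local} gives $\sum_{j=1}^J\varphi_j(x)^2\le CJ$. So the series defining a monotone spectral kernel converges uniformly, Assumption~\ref{ass:kernel} holds, and
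\begin{equation}\label{eq:mmd}
\MMD_k^2(x)=\sum_{j\ge1}\kappa_j\Big\{\frac1n\sum_i\varphi_j(x_i)-\Pi(\varphi_j)\Big\}^2 .
\end{equation}
The feature covariance is the quadratic form $f\mapsto\Var_\Pi f$ on $\Hk$. It is within a factor $B$ of $\Var_{\vol}f$, whose eigenvalues are the $\kappa_j$, $j\ge1$. By the min--max principle,
\begin{equation}\label{eq:compare}
\kappa_j/B\le\lambda_j\le B\kappa_j .
\end{equation}

The next lemma is a version of the Cassels--Montgomery argument for quadratic forms.

\begin{lemma}[Trace bound]\label{lem:trace}
Let $\mathcal Q$ be a nonnegative quadratic form on the linear span of the $\varphi_j$, with $\mathcal Q(1)=0$. Suppose that, for some probability measure $\nu$ and some $T\ge1$,
\[
\mathcal Q(f)\ge c_1\nu(f^2)-C_1T\,\Pi(f)^2\qquad\text{whenever }f\ge0.
\]
Then $\sum_{j\ge1}\kappa_j\mathcal Q(\varphi_j)\ge c\sum_{j>CT}\kappa_j$, with constants depending also on $c_1,C_1>0$.
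\end{lemma}

\begin{proof}
For large $J$ put $L=\omega_J/2\ge1$, so that $L^d\asymp J$. For $0<\eta\le1$ and $u\in M$, let
\[
g_u(x)=\{1+\eta Ld_g(u,x)\}^{-d-1},\qquad f_u(x)=\int K_L(x,y)g_u(y)\vol(dy).
\]
Then $f_u$ lies in the span of $\varphi_0,\ldots,\varphi_J$. The triangle inequality and convexity give
\[
|g_u(y)/g_u(x)-1|\le\{1+\eta Ld_g(x,y)\}^{d+1}-1\le\eta\{1+Ld_g(x,y)\}^{d+1}.
\]
Since $K_L(x,\cdot)$ has integral one, \eqref{eq:local} yields $|f_u-g_u|\le C\eta g_u$. Fix $\eta$ so that $g_u/2\le f_u\le2g_u$.

The integral of $f_u(x)$ in either variable is at most $C/J$, and $\int f_u(x)^2\vol(du)\ge c/J$ for every $x$. By Schur's test, the positive semidefinite matrix with entries $\int\inner{f_u}{\varphi_i}\inner{f_u}{\varphi_j}\vol(du)$ has norm at most $C/J^2$. Consequently
\[
\frac cJ-\frac{CT}{J^2}\le\int\mathcal Q(f_u)\vol(du)\le\frac C{J^2}\sum_{j=1}^J\mathcal Q(\varphi_j).
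\]
Thus $\sum_{j=1}^J\mathcal Q(\varphi_j)\ge cJ$ for all $J>CT$. Summation by parts completes the proof.
\end{proof}

For the upper bound we need designs whose nodes have a prescribed law, as in the stochastic quadrature formulas of \citet{haber}. The deterministic designs of \citet{brv} and \citet{gg} do not provide this. We prove the following auxiliary statement in Appendix~\ref{app:design}.

\begin{lemma}[Unbiased blocks]\label{lem:design}
For every $n\ge1$ there is an unbiased $n$-point rule under which $\Var\sum_i\varphi_j(x_i)=0$ for $j\le cn$, and $\sum_{j=1}^J\Var\sum_i\varphi_j(x_i)\le CnJ$ for all $J\ge1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\gamma_0=\sum_j\lambda_j$, by \eqref{eq:compare} it suffices to compare $\sigma_k^2$ with tails of $\sum_j\kappa_j$.

If $t_\alpha\le T$, Theorem~\ref{thm:reverse} shows that Lemma~\ref{lem:trace} applies to $\mathcal Q=\sigma^2$. Fatou's lemma, applied to the nonnegative Abel sums, gives
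\[
\sigma_k^2\ge\sum_{j\ge1}\kappa_j\sigma^2(\varphi_j)\ge c\sum_{j>CT}\kappa_j.
\]
Next, for $x\in M^n$ let $\mathcal Q(f)=n^{-1}\{\sum_if(x_i)-n\Pi(f)\}^2$. For $f\ge0$,
\[
\mathcal Q(f)\ge\frac1{2n}\sum_if(x_i)^2-n\Pi(f)^2 .
\]
Lemma~\ref{lem:trace} and \eqref{eq:mmd} give $ne_n^2\ge c\sum_{j>Cn}\kappa_j$, which also follows from \citet{bgg}. Theorem~\ref{thm:closing}, with $n=2T$ and with $n=2$, completes the proofs of (i) and (iii).

For (ii), if $T<21$ use independent sampling and take $c<1/21$. Otherwise put $N=\lfloor T/21\rfloor$, and apply Theorem~\ref{thm:converse} to the rules of Lemma~\ref{lem:design}. Write $s_j=\sigma^2(\varphi_j)$. By \eqref{eq:renewal} and \eqref{eq:mmd}, we have $\sigma_k^2=\sum_{j\ge1}\kappa_js_j$, with $s_j=0$ for $j\le cN$ and $\sum_{j=1}^Js_j\le CJ$. Hence, for every $J$,
\[
\sum_{j=1}^Js_j\le2C\,\#\{j:cN/2<j\le J\}.
\]
Summation by parts gives $\sigma_k^2\le2C\sum_{j>cN/2}\kappa_j$, and $N\ge T/42$. When $\tail(cT)>0$, the approximation in Theorem~\ref{thm:converse} gives a chain on $M$, at the cost of doubling $C$.
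\end{proof}

\section{Construction of the unbiased blocks}\label{app:design}

Most nodes will form a stratified sample. The remaining nodes come in antithetic pairs, which are displaced slightly to cancel the error on low frequencies. A fixed-point argument makes the total intensity equal to $n\Pi$.

Let $V_L$ be the span of the $\varphi_j$ with $\omega_j\le L$. We rescale distances by $L$ and volume by $L^d$, and write $|x-y|$ and $dy$ for the results. Derivatives and exponential maps refer to the rescaled metric. Balls of radius $t$ have volume at most $Ct^d$, and at least $ct^d$ if $t\le1$. For $L\ge L_0(M)$, normal coordinates on balls of radius $2$ are uniformly bi-Lipschitz and have uniformly bounded Christoffel symbols. The kernel $K=L^{-d}K_L$ reproduces $V_L$ and satisfies $|\nabla_x^aK(x,y)|\le C_S(1+|x-y|)^{-S}$.

\begin{lemma}[Reproduction from gradients]\label{lem:frame}
There are constants $h\in(0,1]$ and $A\ge1$ with the following property. Let $L\ge L_0$ and let $z_1,\ldots,z_m$ be a maximal $h$-separated set. There are smooth maps $F_{ij}:M\to T_{z_j}M$ with $F_{ij}(z_i)=0$ such that
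\begin{equation}\label{eq:frame}
p(x)-p(z_i)=\sum_j\inner{F_{ij}(x)}{\nabla p(z_j)},\qquad p\in V_L.
\end{equation}
The first and second derivatives of $F_{ij}\circ\exp_{z_i}$ on the ball of radius $2$ have norms at most $a_{ij}$, where $\sum_ia_{ij}\le A$ for every $j$.
\end{lemma}

\begin{proof}
For a bounded Borel vector field $Y$, put $\|Y\|_j=\sup_x(1+|x-z_j|)^{d+1}|Y(x)|$ and
\[
(\mathcal K_iY)(x)=\int\{K(x,y)-K(z_i,y)\}\Big(\int_{[z_i,y]}Y\Big)dy .
\]
The inner integral is the line integral along the minimizing geodesic, which is unique for almost every $y$. For $p\in V_L$ we have $\mathcal K_i\nabla p=p-p(z_i)$. Every $u\in[z_i,y]$ satisfies $1+|z_i-z_j|\le(1+|u-z_j|)(1+|z_i-y|)$. The decay of $K$ therefore gives
\begin{equation}\label{eq:Ki}
\|\mathcal K_iY\|_{C^2(B(z_i,2))}\le C(1+|z_i-z_j|)^{-d-1}\|Y\|_j,
\end{equation}
with $C$ independent of $h$.

Let $\Omega_i\subset B(z_i,h)$ be the Voronoi cells, with ties broken by index. For $v\in T_{z_i}M$, let $I_iv$ be the radial parallel transport of $v$ on $\Omega_i$, extended by zero. Define $\mathcal RY$ on $\Omega_i$ to be $\nabla\mathcal K_iY-I_i\{\nabla\mathcal K_iY(z_i)\}$. By \eqref{eq:Ki}, $\|\mathcal RY\|_j\le Ch\|Y\|_j$ for every $j$. Fix $h$ so that $Ch\le1/2$.

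For $p\in V_L$ we have $(1-\mathcal R)\nabla p=\sum_jI_j\nabla p(z_j)$. Hence \eqref{eq:frame} holds with
\[
\inner{F_{ij}(x)}{v}=\{\mathcal K_i(1-\mathcal R)^{-1}I_jv\}(x).
\]
By the Neumann series and \eqref{eq:Ki}, we may take $a_{ij}=C(1+|z_i-z_j|)^{-d-1}$. Separation and the volume bounds show that $\sum_ia_{ij}$ is bounded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Put $L=(n/\Lambda)^{1/d}$, where $\Lambda$ is a large constant chosen in Step 2. If $L<L_0$, then $n$ is bounded, and independent nodes suffice once $c$ is small. Assume $L\ge L_0$. The measure $n\Pi$ has rescaled density in $[\Lambda/B,B\Lambda]$.

\emph{Step 1: the correcting pairs.} Let $G_{ij}(v)$ be $F_{ij}(\exp_{z_i}v)$ minus its linear part at $v=0$. Then $|G_{ij}(v)|\le a_{ij}|v|^2/2$ and $\|DG_{ij}(v)\|\le a_{ij}|v|$. By \eqref{eq:frame},
\begin{equation}\label{eq:taylor}
p(\exp_{z_i}v)=p(z_i)+\inner{v}{\nabla p(z_i)}+\sum_j\inner{G_{ij}(v)}{\nabla p(z_j)},\qquad p\in V_L.
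\end{equation}
Set $r=\min\{h/8,1/(8A)\}$. Let $\xi_j$ be independent and uniform on the ball of radius $r$ in $T_{z_j}M$. Write $\|w\|=\max_j|w_j|$ on $\prod_jT_{z_j}M$. For $\|b\|\le r$, consider the system
\begin{equation}\label{eq:fixed}
w_j=-\frac{b_j}2-\frac12\sum_i\{G_{ij}(w_i+\xi_i)+G_{ij}(w_i-\xi_i)-2\E G_{ij}(\xi_i)\}.
\end{equation}
For $\|w\|\le r$, the right side has norm at most $r/2+5Ar^2/2\le r$. It is Lipschitz in each of $w$ and $\xi$ with constant $2Ar\le1/4$. So there is a unique solution $w(\xi,b)$ in this ball. It is continuous in $(\xi,b)$ and $1/3$-Lipschitz in $\xi$.

Put $x_j^\pm=\exp_{z_j}(w_j\pm\xi_j)$. These points lie within $2r$ of $z_j$, so the balls containing different pairs are $h/2$-separated. With $b$ and the other $\xi_i$ fixed, the map $\xi_j\mapsto w_j\pm\xi_j$ has a $3/2$-Lipschitz inverse. Hence $x_j^\pm$ has density at most a constant $C_2$ that does not depend on $b$ or $\Lambda$. We take $C_2$ to bound the density of $\exp_{z_j}\xi_j$ as well.

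Each $x_j^\pm$ will be used $q=\lfloor\Lambda/(4BC_2)\rfloor$ times. The intensity of these nodes is then at most $n\Pi/2$. Let $\nu_0$ be $2q$ times the sum of the laws of the points $\exp_{z_j}\xi_j$, and define
\[
\mathcal N=\{\nu:0\le\nu\le n\Pi/2,\ \nu(p)=\nu_0(p)\text{ for all }p\in V_L\}.
\]
This set contains $\nu_0$. Identified with a set of densities, it is convex, weakly compact and weakly metrizable in $L^2$. Each member has mass $2qm$.

\emph{Step 2: the stratified nodes.} Take the Voronoi cells of a maximal $\delta$-separated set, with $\delta\le1/8$. Since $M$ is connected, so is the graph joining centers at distance at most $2\delta$. The vertices of a finite connected graph can be ordered so that consecutive ones have graph distance at most three \citep{karaganis}. Thus the cells can be listed as $E_1,E_2,\ldots$ with $\operatorname{diam}(E_\ell\cup E_{\ell+1})\le8\delta$.

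For $\nu\in\mathcal N$, put $\mu=n\Pi-\nu$, which has integer mass $n'=n-2qm$. If $\Lambda$ is large in terms of $\delta$, then $\mu(E_\ell)\ge1$ for all $\ell$. Cut $[0,n']$ into consecutive intervals $J_\ell$ of lengths $\mu(E_\ell)$, and set
\[
\mu_t=\sum_\ell\big|J_\ell\cap[t-1,t]\big|\;\mu(\cdot\mid E_\ell),\qquad t=1,\ldots,n'.
\]
These probability measures sum to $\mu$, and each is carried by two consecutive cells. Draw $Y_t\sim\mu_t$ independently of each other and of $\xi$. Let $i(y)$ be the index with $y\in\Omega_{i(y)}$, and define
\[
b_j=\frac1q\sum_t\big\{F_{i(Y_t)j}(Y_t)-\mu_t(F_{i(Y_t)j})\big\}.
\]
By \eqref{eq:frame},
\begin{equation}\label{eq:bulk}
\sum_tp(Y_t)-\mu(p)=q\sum_j\inner{b_j}{\nabla p(z_j)},\qquad p\in V_L.
\end{equation}
If $Y_t\in\Omega_i$, then $\mu_t$ is carried by $B(z_i,2)$. There are at most $\mu\{B(z_i,2)\}\le C\Lambda$ such $t$, and each contributes at most $C\delta a_{ij}$ to $q|b_j|$. Thus $\|b\|\le C_3\Lambda\delta/q$, with $C_3$ independent of $\delta$ and $\Lambda$.

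Choose $\delta=\min\{1/8,r/(8BC_2C_3)\}$. Then choose $\Lambda$ so large that $q\ge\Lambda/(8BC_2)$ and the cell masses are at least one. With these choices $\|b\|\le r$ almost surely, and we use this $b$ in Step 1.

\emph{Step 3: exactness.} Equations \eqref{eq:taylor} and \eqref{eq:fixed} give
\[
q\sum_j\{p(x_j^+)+p(x_j^-)\}-\nu_0(p)=-q\sum_j\inner{b_j}{\nabla p(z_j)}.
\]
Adding \eqref{eq:bulk} and using $\nu(p)=\nu_0(p)$, we find that almost surely
\begin{equation}\label{eq:exact}
\sum_tp(Y_t)+q\sum_j\{p(x_j^+)+p(x_j^-)\}=n\Pi(p),\qquad p\in V_L.
\end{equation}
By Weyl's law, $V_L$ contains $\varphi_j$ for $j\le cn$.

\emph{Step 4: unbiasedness.} Let $\Psi(\nu)=q\,\E\sum_j(\delta_{x_j^+}+\delta_{x_j^-})$. Step 1 gives $\Psi(\nu)\le n\Pi/2$. Taking expectations in \eqref{eq:exact} gives $\Psi(\nu)(p)=\nu(p)$ on $V_L$. Hence $\Psi$ maps $\mathcal N$ into itself.

To check continuity, let $\nu^{(l)}\to\nu$ weakly in $\mathcal N$. The cell masses converge, so the uniformly bounded densities of $\mu_t^{(l)}$ converge weakly to that of $\mu_t$. The product laws of $(Y_t)$ therefore converge against every bounded Borel function. The map $(Y_t)\mapsto b$ depends on $\nu$ only through the finitely many vectors $\mu_t(F_{ij})$, so it converges uniformly. Thus the law of $b$ converges weakly. By continuity of $w$, $\Psi(\nu^{(l)})\to\Psi(\nu)$ against continuous functions. The densities are uniformly bounded, so this convergence is also weak in $L^2$.

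The Schauder--Tychonoff theorem gives $\nu$ with $\Psi(\nu)=\nu$. For this $\nu$ the $n$ nodes have total intensity $\mu+\nu=n\Pi$. Listing them in uniformly random order gives an unbiased rule.

\emph{Step 5: variances.} If $\omega_J\le L$, the variances vanish by \eqref{eq:exact}. Suppose $\omega_J>L$. Independence gives $\Var\sum_t\varphi_j(Y_t)\le\mu(\varphi_j^2)\le Bn$. In the original metric the points $x_i^+$ are $h/(2L)$-separated, hence $h/(2\omega_J)$-separated. So \eqref{eq:local} gives, almost surely,
\[
\sum_{j=1}^J\Big\{\sum_i\varphi_j(x_i^+)\Big\}^2
\le\sum_{i,i'}K_{\omega_J}(x_i^+,x_{i'}^+)\le Cm\,\omega_J^d\le CnJ .
\]
The same holds for the $x_i^-$. Since $q$ is a constant, combining the three groups of nodes proves the variance bound.
\end{proof}

\end{document}
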